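\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Eigenvalues and Limiting Spectral Distributions for\\ Gaussian Rectangular Matrices on Directed Graphs}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} The eigenvalues of a product of rectangular matrices are invariants of a cycle of linear maps under changes of basis. We ask what replaces them when independent standard complex Gaussian matrices are placed on the arrows of any finite directed graph. For every graph and all dimensions, we prove that the indecomposable summands with different dimension vectors are independent. Those summands that are random and share a dimension vector are labelled by complex numbers, and these eigenvalues form a determinantal point process with an explicit weight. We find their limiting empirical distribution when the graph and the dimensions of the summands are fixed and the multiplicities grow proportionally. If the graph has no oriented cycle, the limit is the Laplacian of a finite-dimensional minimum. We also treat the cross-ratio of the four equal blocks of a square, full-rank product of $m$ rectangular matrices, where $m$ may diverge. Its limit is expressed through the limiting distribution function of Qi and Zhao, provided that this function is non-degenerate.

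\vspace{10pt}
\noindent\textbf{Keywords:} Empirical spectral distribution, Product of rectangular matrices, Determinantal point process, Quiver representation

\vspace{10pt}
\noindent\textbf{AMS Subject Classification:} 60B20, 15B52, 60G55, 16G20
}

\section{Introduction}

Random matrices entered statistics with Wishart~\cite{Wis} and physics with Wigner~\cite{Wig}. The non-Hermitian theory goes back to Ginibre~\cite{Gin}, who computed the joint density of the eigenvalues of a complex Gaussian matrix. They form a determinantal point process, and their empirical distribution tends to the circular law.

Several models built from more than one Gaussian matrix are also determinantal. Osborn~\cite{Osb} treated a product of two rectangular matrices, Krishnapur~\cite{Kri} the ratio of two square matrices, and Akemann and Burda~\cite{AB} a product of any number of square matrices. Adhikari {\it et al.}~\cite{ARRS} allowed rectangular factors, or square factors some of which are inverted; see also Ipsen and Kieburg~\cite{IK}.

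These densities lead to limit theorems. Zeng~\cite{Zeng} found the limiting empirical spectral distribution for a fixed number $m$ of rectangular factors, and Jiang and Qi~\cite{JQ} found it for square factors with arbitrary $m$. Qi and Zhao~\cite{QZ} allowed both $m$ and the dimensions $n_j\ge n$ to vary with the size $n$ of the product. Their limits are governed by a power of the polynomial $\prod_j(nx+n_j-n)$. Local statistics and extreme eigenvalues of long products are studied by Liu and Wang~\cite{LW} and Ma and Meng~\cite{MM}.

In all these models the matrices are linear maps arranged around one cycle, an inverted factor being an arrow that points backwards. The eigenvalues are the information that survives a change of basis in each space. This suggests a question which, as far as we know, has not been considered. {\it Suppose that Gaussian rectangular matrices are placed on some other directed graph. Do they have eigenvalues, are these determinantal, and what takes the place of $\prod_j(nx+n_j-n)$?}

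We answer the first two parts for every finite graph and all dimensions (Theorem~\ref{det}). The Gaussian densities just cited are the case of a cycle. We answer the third part for every fixed graph, when the summands have fixed dimensions and proportionally growing multiplicities (Theorem~\ref{lim}). We also answer it for a chain of arbitrary length forked at both ends, which describes the block cross-ratio of the product in \cite{QZ}, under the non-degeneracy condition of that paper (Theorem~\ref{long}). The examples include closed formulas for four random subspaces and for three random flags. Neither of these two limits is rotation invariant.

The algebra we use is the theory of generic representations of quivers, due to Kac~\cite{Kac} and Schofield~\cite{Sch91,Sch92}. It is known there that the relevant summands are parametrized by a line; see Derksen and Weyman~\cite{DW11} and Chindris~\cite{Chi}. Our contribution is their probability law. The main point is that Schofield's determinant is the Jacobian of a Schur decomposition on the graph, and that it factors into a difference of eigenvalues and one-body terms.

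Section~\ref{main} defines the eigenvalues and gives the results and examples. Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

Let $Q$ be a quiver, that is, a finite directed graph. Loops and multiple arrows are allowed. We use the following standard notions; see \cite{CB}.

\medskip
\noindent$\bullet$ A dimension vector $\alpha$ assigns an integer $\alpha_p\ge0$ to each vertex $p$. A {\it representation} $V$ of dimension $\alpha$ assigns a complex $\alpha_q\times\alpha_p$ matrix $V_a$ to each arrow $a:p\to q$. These form a space $R_\alpha$ with Euclidean norm $\|V\|$ and Lebesgue measure $dV$. A property is {\it generic} if it holds on a dense Zariski open set.

\noindent$\bullet$ The group $G_\alpha=\prod_pGL(\alpha_p,\C)$ acts by $(A\cdot V)_a=A_qV_aA_p^{-1}$. Its orbits are the isomorphism classes. Every representation is a direct sum of indecomposable ones, unique up to order and isomorphism.

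\noindent$\bullet$ For $V\in R_\alpha$ and $W\in R_\beta$, consider the linear map
\begin{equation}\label{D}
D_{V,W}:(\phi_p)_p\longmapsto(\phi_qV_a-W_a\phi_p)_{a:p\to q},
\end{equation}
where $\phi_p$ is a $\beta_p\times\alpha_p$ matrix. Its kernel is $\Hom(V,W)$ and its cokernel is $\Ext(V,W)$. Hence
\[
\dim\Hom(V,W)-\dim\Ext(V,W)=\sum_p\alpha_p\beta_p-\sum_{a:p\to q}\alpha_p\beta_q=:\la\alpha,\beta\ra .
\]
When $\la\alpha,\beta\ra=0$, Schofield's determinant is $c(V,W)=\det D_{V,W}$.

\noindent$\bullet$ $V$ is a {\it brick} if $\Hom(V,V)=\C$. Its dimension $\alpha$ is then a {\it Schur root}. The root is {\it real} if $\la\alpha,\alpha\ra=1$, {\it imaginary} if $\la\alpha,\alpha\ra\le0$, and {\it isotropic} if $\la\alpha,\alpha\ra=0$.

\medskip
Let $\X\in R_d$ have independent standard complex normal entries. By Kac~\cite{Kac}, $\X$ is almost surely a direct sum of bricks whose dimension vectors are not random. The resulting expression of $d$ as a sum of Schur roots is its {\it canonical decomposition}. A summand whose root is real is non-random up to isomorphism, and only real and isotropic roots can be repeated. So a spectrum can arise only from an isotropic root $\delta$. Write the canonical decomposition as
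\begin{equation}\label{can}
d=n\delta+l_1\beta_1+\cdots+l_s\beta_s,
\end{equation}
with distinct roots and positive multiplicities; $s=0$ is allowed.

Lemma~\ref{factor} shows that the polynomials $c(\cdot,W)$ on $R_\delta$, for $W\in R_\delta$, span a space of dimension two. Choose a basis $f,g$ and put $z=f/g$. The number $z(V)$ determines a generic $V\in R_\delta$ up to isomorphism. We call the values $\bz_1,\dots,\bz_n$ of $z$ on the $n$ summands of dimension $\delta$ the {\it eigenvalues} of $\X$ at $\delta$. Another basis changes them by one M\"obius transformation.

For each $r$, take a generic $E_r\in R_{\beta_r}$ and define a polynomial on $R_\delta$ by
\begin{equation}\label{b}
b_r(V)=\begin{cases}c(V,E_r)&\text{if }\la\delta,\beta_r\ra=0,\\ c(E_r,V)&\text{otherwise.}\end{cases}
\end{equation}
We will see that $b_r$ is well defined and nonzero, and that the choice of $E_r$ affects only a constant factor.

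\begin{theorem}\label{det}
Let $Q$ be any quiver and $d$ any dimension vector.

\noindent{\rm(a)} Group the indecomposable summands of $\X$ by their dimension vectors. The isomorphism classes of the different groups are independent.

\noindent{\rm(b)} Suppose that \eqref{can} is the canonical decomposition and $\delta$ is isotropic. The eigenvalues at $\delta$, listed in random order, have the determinantal law
\begin{equation}\label{law}
C\prod_{1\le j<k\le n}|z_j-z_k|^2\prod_{j=1}^n w(dz_j),
\end{equation}
where $w$ is the image under $z$ of the measure
\[
|g(V)|^{2(n-1)}\prod_{r=1}^s|b_r(V)|^{2l_r}\,e^{-\|V\|^2}\,dV\quad\text{on }R_\delta .
\]
\end{theorem}

We write $\mu_n\rightsquigarrow\mu$ for almost sure weak convergence. Given $\lambda_1,\dots,\lambda_s\ge0$, set
\begin{equation}\label{phi}
\begin{split}
\Psi(V)&=\|V\|^2-\ln|g(V)|^2-\sum_{r:\lambda_r>0}\lambda_r\ln|b_r(V)|^2,\\
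\varphi(\zeta)&=\inf\{\Psi(V):\ g(V)\ne0,\ z(V)=\zeta\},\qquad\zeta\in\C .
\end{split}
\end{equation}

\begin{theorem}\label{lim}
Fix $Q$ and the roots $\delta,\beta_1,\dots,\beta_s$, with $\delta$ isotropic. Assume that \eqref{can} is a canonical decomposition for each $n$ and that $l_r/n\to\lambda_r\in[0,\infty)$. Let $\mu_n$ be the empirical distribution of the eigenvalues of $n^{-1/2}\X$ at $\delta$. Then $\mu_n\rightsquigarrow\mu$, where $\mu$ is the unique probability measure minimizing
\begin{equation}\label{I}
\mathcal I(\nu)=\iint\Big(-\ln|\zeta-\zeta'|+\tfrac12\varphi(\zeta)+\tfrac12\varphi(\zeta')\Big)\nu(d\zeta)\nu(d\zeta').
\end{equation}
If $Q$ has no oriented cycle, then $\varphi$ is continuous and subharmonic on $\C$, and
\[
\mu=\frac1{4\pi}\Delta\varphi
\]
in the sense of distributions on the whole plane.
\end{theorem}

We next let the graph grow. Let $\X_j$, $1\le j\le m=m_n$, be independent $n_j\times n_{j+1}$ standard complex Gaussian matrices with $n_1=n_{m+1}=2n=\min_jn_j$. Cut their product into $n\times n$ blocks and form the cross-ratio:
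\[
\mathbf P=\X_1\cdots\X_m=\begin{pmatrix}\mathbf P_{11}&\mathbf P_{12}\\ \mathbf P_{21}&\mathbf P_{22}\end{pmatrix},\qquad
\mathbf K=\mathbf P_{11}^{-1}\mathbf P_{12}\mathbf P_{22}^{-1}\mathbf P_{21}.
\]
Cutting $\mathbf P$ amounts to splitting each end vertex of a chain into two. We will see that the eigenvalues $\bz_1,\dots,\bz_n$ for this quiver are those of $(I+\mathbf K)(I-\mathbf K)^{-1}$.

Qi and Zhao~\cite{QZ} describe the spectrum of $\mathbf P$ itself through
\[
F_n(x)=\Big(\prod_{j=1}^{m_n}\big(1-\tfrac{2n}{n_j}(1-x)\big)\Big)^{1/\gamma_n},\qquad x\in[0,1],
\]
where $\gamma_n>0$. By their Theorem~2.4, a non-degenerate weak limit $F$ of $F_n$, which they call Type~I, is continuous, positive and strictly increasing on $(0,1]$.

\begin{theorem}\label{long}
Assume that $F_n$ converges weakly to a distribution function $F$ of Type~I, and put
\[
\rho(s)=F\Big(\frac{1+s}2\Big)\Big/F\Big(\frac{1-s}2\Big),\qquad 0<s<1.
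\]
Let $S$ and $\Theta$ be independent and uniform on $(0,1)$ and $[0,2\pi)$. Let $\bz_1,\dots,\bz_n$ be the eigenvalues of $(I+\mathbf K)(I-\mathbf K)^{-1}$.

\noindent{\rm(a)} If $\gamma_n=2$, their empirical distribution converges almost surely to the law of
\[
\tfrac12\big(\rho(S)e^{\ii\Theta}+\rho(S)^{-1}e^{-\ii\Theta}\big).
\]
{\rm(b)} If $\gamma_n\to\infty$, the empirical distribution of the points $|\bz_j|^{2/\gamma_n}e^{\ii\arg\bz_j}$ converges almost surely to the law of $\rho(S)e^{\ii\Theta}$.
\end{theorem}

\begin{rem}\rm
If the graph is an extended Dynkin diagram, with any orientation, there is exactly one imaginary Schur root, and it is isotropic. Theorem~\ref{det} then gives the full law of the isomorphism class of $\X$ for every $d$.
\end{rem}

\begin{rem}\label{moment}\rm
The action of $A\in G_\delta$ multiplies $|g|\prod_r|b_r|^{\lambda_r}$ by $\prod_p|\det A_p|^{\theta_p}$ for certain real numbers $\theta_p$. When $d=n\delta$, we have $\theta_p=\delta_p-\sum_{a:p\to q}\delta_q$. The function $t\mapsto\Psi(e^{t\xi}\cdot V)$ is convex for Hermitian $\xi$. Therefore a point $V$ with $\Psi(V)<\infty$ minimizes $\Psi$ on its orbit exactly when
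\begin{equation}\label{mm}
\sum_{a\text{ into }p}V_aV_a^*-\sum_{a\text{ out of }p}V_a^*V_a=\theta_pI\quad\text{for all }p.
\end{equation}
This is the moment map equation of Kempf and Ness~\cite{KN} and King~\cite{King}.
\end{rem}

\begin{rem}\rm
Every sequence of dimensions has a subsequence covered by Theorem~\ref{long}. Take $\gamma_n=2$ where $\sum_j2n/n_j$ stays bounded, take $\gamma_n=\sum_j2n/n_j$ where it diverges, and apply a diagonal argument to the criterion in \cite[Theorem~2.4]{QZ}. The limit in (b) fills the region $1\le|z|\le1/F(0+)$. It is a bounded ring exactly when the limit for $\mathbf P$ in \cite{QZ} is a ring.
\end{rem}

\begin{exm}\rm
{\it The oriented cycle.} Here $\delta=(1,\dots,1)$ has multiplicity $n=\min_jn_j$. For $V=(v_1,\dots,v_m)$ we may take $f=\prod_jv_j$ and $g=1$, and $\prod_rb_r^{l_r}$ is a multiple of $\prod_jv_j^{n_j-n}$. Thus \eqref{law} is Theorem~2 of \cite{ARRS}. Let $n_j=n(1+\kappa_j)$ with fixed integers $\kappa_j\ge0$ and $\kappa_1=0$. Equation \eqref{mm} says that $|v_j|^2=x+\kappa_j$ for a single $x\ge0$. The measure $\mu$ gives mass $x$ to the disk $|\zeta|^2\le\prod_j(x+\kappa_j)$, for $0\le x\le1$. So the factors $nx+n_j-n$ in \cite{QZ} are, up to scale, the solution of \eqref{mm}.
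\end{exm}

\begin{exm}\rm
{\it Four subspaces.} Take $m=2$ and $n_2=2n$ in Theorem~\ref{long}. The kernels of the two row blocks of $\X_1$ and the ranges of the two column blocks of $\X_2$ are four independent uniform $n$-planes in $\C^{2n}$, and $\mathbf K$ is their cross-ratio. We have $F(x)=x$ and $\rho(s)=(1+s)/(1-s)$. The substitution $z=\cosh(t+\ii\theta)$, $s=\tanh(t/2)$ gives the limiting density
\[
\frac1{\pi\,|z^2-1|\,\big(2+|z-1|+|z+1|\big)},\qquad z\in\C .
\]
\end{exm}

\begin{exm}\rm
{\it Three flags.} Take three arms $\C^n\to\C^{2n}\to\C^{3n}$ with a common last vertex. Their ranges are three independent uniform flags, and $d=n\delta$. For $n=1$, write the $j$th arm as $(s_j,T_j)$ and put $v_j=T_js_j$ and $\ell_j=\det(T_j,\cdot)$, with $j$ taken modulo $3$. By Lemma~\ref{acyc}(a) we may choose
\[
f=\prod_j\ell_j(v_{j+1}),\qquad g=\prod_j\ell_j(v_{j-1}).
\]
Then $z$ is the triple ratio, and its fiber over any $\zeta\ne0,-1$ is one orbit. Equation \eqref{mm} reads $\|s_j\|=1$, $T_j^*T_j=I+s_js_j^*$ and $\sum_j\hat v_j\hat v_j^*=\sum_j\hat\ell_j^*\hat\ell_j$, where hats denote unit vectors.

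Let $\omega=e^{2\pi\ii/3}$, $\sigma^3=\zeta$, $N=\sum_{k=0}^2|1+\omega^k\sigma|$ and $c_k=(\sigma\omega^{-k}+\omega^k)/N$. A solution is
\[
\hat v_j=(\omega^{jk}|c_k|^{1/2})_k,\qquad \hat\ell_j=(\omega^{-jk}c_k|c_k|^{-1/2})_k .
\]
It satisfies $\hat\ell_j(\hat v_j)=0$, $\hat\ell_j(\hat v_{j+1})=3\sigma/N$ and $\hat\ell_j(\hat v_{j-1})=3/N$. Hence $z=\zeta$ and $\varphi=6\ln N+\mathrm{const}$. Theorem~\ref{lim} gives the limiting density
\[
\frac1{2\pi\,|\zeta|^{4/3}\,|1+\zeta|\,\sum_{\sigma^3=\zeta}|1+\sigma|},\qquad\zeta\in\C .
\]
\end{exm}

\section{Proofs}\label{proofs}

We use some basic facts from \cite{CB} without comment. The dimensions of $\Hom$ and $\Ext$ are upper semicontinuous. The functor $\Ext$ classifies extensions and is right exact in each variable. The orbit of $V$ has codimension $\dim\Ext(V,V)$.

Two properties of $c$ follow directly from \eqref{D}. If $e_p$ is the unit vector at $p$, then
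\begin{equation}\label{semi}
c(A\cdot V,B\cdot W)=\prod_p(\det A_p)^{\la e_p,\beta\ra}(\det B_p)^{-\la\alpha,e_p\ra}\;c(V,W).
\end{equation}
Also, $c$ is multiplicative: if $W$ is block triangular with diagonal blocks $W',W''$, then $c(V,W)=\pm c(V,W')c(V,W'')$ whenever the right side is defined. The same holds in the first variable.

The first three lemmas are quoted from the literature.

\begin{lemma}\label{kac}
{\rm(Kac~\cite{Kac}; see also \cite{Sch92,CBS}.)} A sum of Schur roots $\alpha_1+\cdots+\alpha_t$, with repetitions allowed, is a canonical decomposition if and only if generic $V_i\in R_{\alpha_i}$ satisfy $\Ext(V_i,V_j)=0$ for all $i\ne j$.
\end{lemma}

\begin{lemma}\label{ros}
{\rm(The theorems of Rosenlicht and L\"uroth; see \cite[\S2]{PV}.)} Let an algebraic group act linearly on a complex vector space, with generic orbits of codimension one. Then there are an invariant rational function $z$ and an invariant dense Zariski open set on which $z$ is regular and its nonempty fibers are the orbits.
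\end{lemma}

\begin{lemma}\label{acyc}
Assume that $Q$ has no oriented cycle.

\noindent{\rm(a) (Derksen and Weyman~\cite[Theorem~1 and Corollary~1]{DW}.)} Let $\la\alpha,\beta\ra=0$. Every polynomial on $R_\alpha$ that transforms under $G_\alpha$ by the factor $\prod_p(\det A_p)^{\la e_p,\beta\ra}$ is a linear combination of the $c(\cdot,W)$, $W\in R_\beta$.

\noindent{\rm(b) (The Auslander--Reiten formulas; see \cite{CB}.)} If $E$ has no projective summand, there is a representation $\tau E$ such that $\Hom(M,\tau E)\cong\Ext(E,M)^*$ and $\Ext(M,\tau E)\cong\Hom(E,M)^*$ for all $M$.
\end{lemma}

Our first step extends the generalized Schur decomposition of \cite{Osb,AB,ARRS} to any quiver.

\begin{lemma}\label{schur}
Let $d=\alpha_1+\cdots+\alpha_t$ with $\la\alpha_i,\alpha_j\ra=0$ for $i<j$. Assume that $J=\prod_{i<j}c(V_i,V_j)$ is not identically zero on $\prod_iR_{\alpha_i}$.

\noindent{\rm(a)} A generic element of $R_d$ is isomorphic to a block upper triangular representation with diagonal blocks of dimensions $\alpha_1,\dots,\alpha_t$.

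\noindent{\rm(b)} Assume also that generically $\Ext(V_j,V_i)=0$ for $i<j$. Let $(V_1,\dots,V_t)$ have density proportional to $|J|^2\exp(-\sum_i\|V_i\|^2)$. Then the isomorphism classes of $\X$ and $\bigoplus_iV_i$ have the same law.

\noindent{\rm(c)} If in {\rm(b)} we have $\alpha_i=\alpha_{i+1}$, then interchanging $V_i$ and $V_{i+1}$ preserves the joint law of the isomorphism classes of $V_1,\dots,V_t$.
\end{lemma}

\pf Consider flags $0=\mathcal F_0\subset\cdots\subset\mathcal F_t$, where $\mathcal F_i$ consists of a subspace of $\C^{d_p}$ for each $p$, and $\mathcal F_i/\mathcal F_{i-1}$ has dimension vector $\alpha_i$. Let $\mathcal Z$ be the set of pairs $(X,\mathcal F)$ such that $X\in R_d$ preserves $\mathcal F$. It is a vector bundle over a product of flag manifolds. It is therefore irreducible, and
\[
\dim\mathcal Z=\dim R_d+\sum_{i<j}\la\alpha_i,\alpha_j\ra=\dim R_d .
\]
Equip it with the unitarily invariant measure on flags times Lebesgue measure on the fibers.

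We compute the Jacobian of the projection $\mathcal Z\to R_d$. By unitary invariance we may work at the standard flag. There the projection is $(\eta,T)\mapsto e^{\eta-\eta^*}\cdot T$, where $\eta$ is strictly block lower triangular and $T$ is block upper triangular with diagonal blocks $V_i$. Variations of $T$ give all block upper triangular directions. Modulo these, the derivative in $\eta$ is the lower part of $(\eta_qT_a-T_a\eta_p)_a$, since the terms containing $\eta^*$ are upper triangular.

For $j>i$, the $(j,i)$ block of this expression is $D_{V_i,V_j}(\eta_{ji})$ plus terms involving only blocks $\eta_{j'i'}$ with $j'-i'>j-i$. The derivative is thus complex linear and block triangular, and its real determinant is $|J|^2$.

Since $J\not\equiv0$, the projection is dominant, which proves (a). Its generic fibers are finite and all have the same cardinality. Apply the area formula and integrate out the off-diagonal blocks of $T$. For any Borel function $\psi\ge0$ that depends only on isomorphism classes, we get
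\begin{equation}\label{area}
\E\sum_{\mathcal F}\psi(\mathcal F_1/\mathcal F_0,\dots,\mathcal F_t/\mathcal F_{t-1})
=C\int\psi(V_1,\dots,V_t)\,|J|^2\prod_ie^{-\|V_i\|^2}dV_i ,
\end{equation}
where the sum runs over the flags preserved by $\X$.

By \eqref{area}, almost surely the successive quotients of every such flag have any given invariant generic property. In case (b) all extensions between them split, so $\X$ is their direct sum. As the number of flags is almost surely constant, \eqref{area} proves (b).

For (c), suppose that two preserved flags $\mathcal F,\mathcal F'$ have the same list of quotients up to isomorphism. The natural map $\mathcal F_k\to\X/\mathcal F'_k$ is zero, because $\Hom(V_j,V_{j'})=0$ for $j\le k<j'$. Hence $\mathcal F=\mathcal F'$. On the other hand, $\X$ is the direct sum of the quotients, so some preserved flag has the $i$th and $(i+1)$st quotients interchanged. The interchange therefore permutes the terms on the left of \eqref{area}. \done

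The first paragraph of the next proof is the argument of Happel and Ringel~\cite[Lemma~4.1]{HR}. The statement is close to \cite[Theorem~4.1]{Sch92}.

\begin{lemma}\label{order}
Let $\alpha$ be an imaginary root in a canonical decomposition. Call a root $\beta$ of the decomposition {\rm early} if $\la\alpha,\beta\ra>0$. Every early root is real. If $\beta$ is early and $\beta'$ is a root of the decomposition that is not, then $\la\beta,\beta'\ra=0$.
\end{lemma}

\pf Choose a generic brick for each term of the decomposition. By Lemma~\ref{kac}, $\Ext$ vanishes between different members of this list, so $\dim\Hom$ between them is given by $\la\cdot,\cdot\ra$. Let $V$ and $E$ be members of dimensions $\alpha$ and $\beta$, with $\beta$ early. Take $0\ne\phi:V\to E$, with image $M$. The map $\Ext(E/M,V)\to\Ext(E/M,M)$ is onto. So $E$ is the pushout of an extension $Y$ of $E/M$ by $V$, which gives an exact sequence
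\[
0\to V\to M\oplus Y\to E\to0 .
\]
This sequence splits. By uniqueness of decomposition, $M$ has a summand isomorphic to $V$ or to $E$. Thus $\phi$ is injective or surjective.

If $\phi$ were injective, $\Ext(E,V)=0$ would map onto $\Ext(V,V)\ne0$. So $\phi$ is surjective and not injective. Then $\Ext(E,V)$ maps onto $\Ext(E,E)$, and $\beta$ is real.

Finally, let $E\to N$ be a nonzero map to another member. Its composition with $\phi$ is nonzero and not injective. Since $V$ is a brick, $N$ is not $V$. Hence $\la\alpha,\dim N\ra=\dim\Hom(V,N)>0$, and $\dim N$ is early. \done

\begin{lemma}\label{factor}
{\rm(a)} Let $\alpha\ne\beta$ be roots in a canonical decomposition with $\la\alpha,\beta\ra=0$. Then $c(V,W)$ is a nonzero polynomial in $V\in R_\alpha$ times a nonzero polynomial in $W\in R_\beta$.

\noindent{\rm(b)} Let $\delta$ be an isotropic Schur root. The polynomials $c(\cdot,W)$, $W\in R_\delta$, span a two-dimensional space of functions on $R_\delta$. If $f,g$ is a basis and $z=f/g$, then
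\begin{equation}\label{diff}
c(V,W)=g(V)\,\tilde g(W)\,\big(z(V)-z(W)\big)
\end{equation}
for a nonzero polynomial $\tilde g$. On an invariant dense Zariski open set $U$, the function $z$ is a submersion whose nonempty fibers are the orbits.
\end{lemma}

\pf Put $\{\kappa,\alpha\}=\la\kappa,\alpha\ra-\la\alpha,\kappa\ra$. We first recall the following fact from \cite[Theorem~6.1]{Sch92}. If $\alpha$ is a Schur root and $V\in R_\alpha$ is generic, then
\begin{equation}\label{stab}
\{\dim K,\alpha\}>0\quad\text{for every subrepresentation }0\ne K\subsetneq V .
\end{equation}
Indeed, the pairs $(V,K)$ with $\dim K=\kappa$ form a variety of dimension $\dim R_\alpha+\la\kappa,\alpha-\kappa\ra$. So $\la\kappa,\alpha-\kappa\ra\ge0$ when $V$ is generic. Since $V$ is a brick, $\Hom(V/K,K)=0$ and $\Ext(V/K,K)\ne0$, so $\la\alpha-\kappa,\kappa\ra<0$. Subtraction gives \eqref{stab}.

We also need a simple observation. Suppose that a rational function of $(V,W)$ has no zeros or poles on a product of dense Zariski open sets. Then each of its irreducible factors vanishes on a hypersurface of the form $Z\times R_\beta$ or $R_\alpha\times Z$. So it is a function of $V$ times a function of $W$.

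(a) Lemma~\ref{kac} gives $c\not\equiv0$. If one of the roots is real, its representation space has a dense orbit, and \eqref{semi} proves the claim.

Let both roots be imaginary. Then $\la\beta,\alpha\ra=0$ by Lemmas~\ref{kac} and~\ref{order}. Fix a generic $W_0\in R_\beta$. Let $V$ satisfy \eqref{stab} and $c(V,W_0)c(W_0,V)\ne0$, and let $W$ satisfy \eqref{stab} for $\beta$. Suppose that there is a nonzero map $V\to W$, with image $M$. As $M$ is a quotient of $V$, we have $\Hom(M,W_0)=0$ and $\Ext(W_0,M)=0$. Hence $\{\dim M,\beta\}\le0$, and \eqref{stab} forces $M=W$. The kernel then has dimension $\alpha-\beta\ne0$, and $\{\alpha-\beta,\alpha\}=0$. This contradicts \eqref{stab}. Thus $c$ has no zero on a product of dense open sets, and the observation applies.

(b) The generic orbit in $R_\delta$ has codimension $1-\la\delta,\delta\ra=1$. Let $z_0$ and $U$ be given by Lemma~\ref{ros}. Shrink $U$ so that $dz_0\ne0$ on it and its points are bricks satisfying \eqref{stab}.

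Let $V,W\in U$. If a nonzero map $V\to W$ were not invertible, \eqref{stab} would apply to both its kernel and its image. Adding the two inequalities would give $\{\delta,\delta\}>0$. So on $U\times U$ the function $c$ vanishes exactly where $V\cong W$, that is, where $z_0(V)=z_0(W)$.

This zero is simple. The kernel of $D_{V,V}$ is spanned by the identity, and $D_{V,V+\varepsilon\xi}(\mathrm{id})=-\varepsilon\xi$. Therefore $\varepsilon\mapsto c(V,V+\varepsilon\xi)$ has nonzero derivative at $0$ if $\xi$ is outside the range of $D_{V,V}$. By \eqref{semi}, $dc\ne0$ at every zero in $U\times U$.

The observation now gives
\[
c(V,W)=a(V)\,\tilde a(W)\,\big(z_0(V)-z_0(W)\big)
\]
with rational functions $a,\tilde a$. So the $c(\cdot,W)$ span the same space as $a$ and $az_0$, and $z$ is a M\"obius transform of $z_0$. Write $c(V,W)=f(V)\tilde g(W)-g(V)\tilde f(W)$ with polynomials $\tilde f,\tilde g$. The identity $c(W,W)=0$ yields $\tilde f=z\tilde g$, which is \eqref{diff}. Finally, remove $\{g=0\}$ from $U$. \done

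\noindent{\it Proof of Theorem~\ref{det}.} Let $\alpha$ be any imaginary root of the canonical decomposition, with multiplicity $n$. Let $\beta_r$ be the other roots, with multiplicities $l_r$. Define $b_r$ by \eqref{b} with $\alpha$ in place of $\delta$. If $\la\alpha,\beta_r\ra\ne0$, then $\beta_r$ is early, and $\la\beta_r,\alpha\ra=0$ by Lemma~\ref{order}. So $b_r$ is well defined. By Lemma~\ref{factor}(a), it is nonzero and unique up to a constant.

Let $d^-$ be the sum of the terms $l_r\beta_r$ with $\beta_r$ early, and $d^+$ the sum of the other terms $l_r\beta_r$. By Lemmas~\ref{kac} and~\ref{order}, the list $(d^-,\alpha,\dots,\alpha,d^+)$ satisfies all assumptions of Lemma~\ref{schur}. Denote the blocks by $M^-,V_1,\dots,V_n,M^+$.

Generic $M^\pm$ are direct sums of bricks of dimensions $\beta_r$. Multiplicativity, \eqref{semi} and Lemma~\ref{factor}(a) show that $c(M^-,V)c(V,M^+)$ equals $\prod_rb_r(V)^{l_r}$ times a function of $(M^-,M^+)$. Hence $(V_1,\dots,V_n)$ is independent of $(M^-,M^+)$ and has density proportional to
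\begin{equation}\label{up}
\prod_{j<k}|c(V_j,V_k)|^2\prod_{j=1}^n\Big(\prod_r|b_r(V_j)|^{2l_r}e^{-\|V_j\|^2}\Big).
\end{equation}
Thus the group of each imaginary root is independent of all the other groups taken together. The groups of real roots are non-random, so (a) follows.

Now let $\alpha=\delta$. By \eqref{diff} and \eqref{up}, the vector $(z(V_j))_j$ has law proportional to $\prod_{j<k}|z_j-z_k|^2\prod_jw_j(dz_j)$, where $w_j$ is the image under $z$ of
\[
|g|^{2(n-j)}\,|\tilde g|^{2(j-1)}\prod_r|b_r|^{2l_r}\,e^{-\|V\|^2}dV .
\]
The map $z$ is a submersion on $U$ and omits only finitely many values there. So each $w_j$ has an almost everywhere positive density. Lemma~\ref{schur}(c) gives $w_j(\zeta)w_{j+1}(\zeta')=w_j(\zeta')w_{j+1}(\zeta)$ almost everywhere. Every $w_j$ is therefore a multiple of $w_1=w$, which proves (b). \done

We turn to Theorem~\ref{lim} and work under its assumptions. Put
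\[
\Phi(V)=\big(|f|^2+|g|^2\big)\prod_{r:\lambda_r>0}|b_r|^{2\lambda_r}\,e^{-\|V\|^2},\qquad
H(\zeta)=\sup\{\Phi(V):f(V)=\zeta g(V)\}.
\]
Here $\zeta$ ranges over the Riemann sphere, the constraint at $\zeta=\infty$ is $g(V)=0$, and $\sup\emptyset=0$. For $\zeta\in\C$ we have $H(\zeta)=(1+|\zeta|^2)e^{-\varphi(\zeta)}$.

Shrink $U$ so that no $b_r$ vanishes on it. The sets $\{g\ne0,\ z=\zeta\}$ are disjoint and of pure codimension one, while the complement of $U$ contains only finitely many irreducible hypersurfaces. Hence, for $\zeta$ outside a finite set $\Sigma\ni\infty$, the set $U\cap\{z=\zeta\}$ is a nonempty orbit which is dense in $\{g\ne0,\ z=\zeta\}$.

\begin{lemma}\label{pot}
{\rm(a)} $H$ is continuous on the sphere and positive off $\Sigma$.

\noindent{\rm(b)} $\varphi$ is subharmonic off $\Sigma$.

\noindent{\rm(c)} If $Q$ has no oriented cycle, then $H$ is positive everywhere.
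\end{lemma}

\pf (a) The function $\Phi$ is continuous and vanishes at infinity, and the constraint is closed in $(V,\zeta)$. So $H$ is upper semicontinuous. Near a point where $\Phi>0$, the map $f/g$ into the sphere is holomorphic and nonconstant, hence open. This gives lower semicontinuity. Positivity off $\Sigma$ holds because $\Phi>0$ on $U$.

(b) This is a case of the minimum principle of Kiselman~\cite{Kis} and Loeb~\cite{Loeb}, and we give a direct proof. Near a point outside $\Sigma$, choose a holomorphic section $V(\zeta)\in U$ of $z$. For $A\in G_\delta$ and $\varepsilon>0$, let
\[
u(A,\zeta)=\Psi(A\cdot V(\zeta))+\varepsilon\big(\|A\|^2+\|A^{-1}\|^2\big).
\]
This function is smooth and plurisubharmonic. It is unchanged when $A$ is multiplied on the left by a unitary element.

Along a curve $t\mapsto e^{t\xi}A$ with $\xi\ne0$ Hermitian, the logarithmic terms are affine by \eqref{semi}, and the squared norms are nonnegative combinations of exponentials. The $\varepsilon$ term makes the second derivative strictly positive. It also makes $u\to\infty$ as $A$ leaves compact sets. So the minimum $\varphi_\varepsilon(\zeta)$ of $u(\cdot,\zeta)$ is attained at a point which is unique and nondegenerate modulo unitaries. By the implicit function theorem, a minimizer $A(\zeta)$ can locally be chosen smooth.

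Fix $\zeta_0$ and write $A(\zeta_0+y)A(\zeta_0)^{-1}=I+yB_1+\bar yB_2+O(|y|^2)$. After multiplying on the left by the unitary $\exp(yB_2^*-\bar yB_2)$, we may assume that $B_2=0$. The map $\zeta\mapsto(A(\zeta),\zeta)$ then has a complex linear derivative at $\zeta_0$. The derivative of $u$ in $A$ vanishes at the minimizer. By the chain rule, $\partial\bar\partial\varphi_\varepsilon(\zeta_0)$ is therefore a value of the Levi form of $u$, and is nonnegative. Since $\varphi_\varepsilon\downarrow\varphi$ as $\varepsilon\downarrow0$, part (b) follows.

(c) Discard the indices with $\lambda_r=0$. The remaining roots are repeated in \eqref{can} for large $n$. By Lemma~\ref{kac}, every nonnegative integer combination of them is a canonical decomposition.

Suppose that $H(\zeta_0)=0$. Put $f_0=f-\zeta_0g$, or $f_0=g$ if $\zeta_0=\infty$. Complete it to a basis $f_0,g_0$ of the span of $f,g$. Then $g_0\prod_rb_r$ vanishes wherever $f_0$ does.

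Let $E$ be the direct sum of the non-projective $E_r$ with $\beta_r$ early, and let $E'=\tau E$. We have $\Ext(E,E)=0$, so Lemma~\ref{acyc}(b) gives $\Ext(E',E')=0$. It also shows that $c(\cdot,E')$ is defined on $R_\delta$ and has the same zeros as $c(E,\cdot)$. If an early $E_r$ is projective, then $b_r$ has no zeros. Hence
\[
P=g_0\;c(\cdot,E')\prod_{\beta_r\text{ not early}}b_r
\]
vanishes wherever $f_0$ does. By the Nullstellensatz, $f_0$ divides $P^k$ for some $k\ge1$.

Let $e$ be the sum of the list
\[
\delta,\dots,\delta\ (k\text{ times}),\qquad k\!\!\sum_{\beta_r\text{ not early}}\!\!\beta_r,\qquad k\dim E' .
\]
For a generic $N$ of dimension $\delta$ or of a non-early dimension $\beta_r$, Lemmas~\ref{kac} and~\ref{order} give $\Hom(E,N)=\Ext(E,N)=0$. Therefore $\Hom(N,E')=\Ext(N,E')=0$. So Lemma~\ref{schur}(a) applies to the list, and a generic $Y\in R_e$ is isomorphic to a block triangular representation of this type.

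Each block of dimension $\delta$ contributes to $c(\cdot,Y)$ a linear combination of $f_0$ and $g_0$. The last two blocks together contribute a multiple of $(P/g_0)^k$, by Lemma~\ref{factor}(a) and because the orbit of $(E')^{\oplus k}$ is dense. Thus $c(\cdot,Y)/P^k$ is a polynomial in $f_0/g_0$.

Now $P^kg_0/f_0$ is a polynomial that transforms in the same way as $c(\cdot,Y)$. By Lemma~\ref{acyc}(a), it is a linear combination of the $c(\cdot,Y)$, and generic $Y$ suffice. So $g_0/f_0$ is a polynomial in the nonconstant function $f_0/g_0$, which is impossible. \done

\noindent{\it Proof of Theorem~\ref{lim}.} We follow the usual large deviation argument for Coulomb gases, as in \cite{BZ}, on the sphere. Let
\[
[\zeta,\zeta']=\frac{|\zeta-\zeta'|}{\sqrt{(1+|\zeta|^2)(1+|\zeta'|^2)}},\qquad
\mathcal E(\nu)=-\iint\ln[\zeta,\zeta']\,\nu(d\zeta)\nu(d\zeta').
\]
Then $\mathcal I(\nu)=\mathcal E(\nu)-\int\ln H\,d\nu$. This functional is lower semicontinuous, and it is strictly convex where it is finite; see \cite{ST}. So it has a unique minimizer $\mu$, which has no atom at $\infty$.

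The proof of Theorem~\ref{det} works for entries of any common variance. The eigenvalues of $n^{-1/2}\X$ therefore have the law
\[
Z_n^{-1}\prod_{j<k}[z_j,z_k]^2\prod_j\omega_n(dz_j).
\]
Here $\omega_n$ is the image under $z$ of $\Phi_n^{n-1}e^{-\|V\|^2}dV$, and $\Phi_n$ is $\Phi$ with each $\lambda_r$ replaced by $l_r/(n-1)$.

\smallskip\noindent{\it Upper bound.} Fix $\varepsilon>0$. For large $n$ we have $\Phi_n\le\Phi+\varepsilon$ everywhere. So $\omega_n$ is at most $(H+\varepsilon)^{n-1}$ times a fixed finite measure. Let $\mathcal I_\varepsilon$ be $\mathcal I$ with $[\cdot,\cdot]+\varepsilon$ and $H+\varepsilon$ in place of $[\cdot,\cdot]$ and $H$. Its kernel is bounded and continuous. For a closed set $\mathcal C$ of probability measures, we obtain
\begin{equation}\label{ub}
Z_n\,\mathbb P(\mu_n\in\mathcal C)\le\exp\big(-n^2\inf_{\mathcal C}\mathcal I_\varepsilon+O(n)\big).
\end{equation}
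By compactness, $\inf_{\mathcal C}\mathcal I_\varepsilon\uparrow\inf_{\mathcal C}\mathcal I$ as $\varepsilon\downarrow0$.

\smallskip\noindent{\it Lower bound.} Let $\nu$ have a bounded density and compact support disjoint from $\Sigma$. Over each point of its support there is a $V\in U$ with $\Phi(V)>e^{-\varepsilon}H(z(V))$. On a neighborhood of $V$ this inequality persists, $\Phi_n\to\Phi$ uniformly, and $z$ is a submersion. A finite cover shows that
\[
\omega_n(d\zeta)\ge c_0\,\big(e^{-2\varepsilon}H(\zeta)\big)^{n-1}d\zeta
\]
on the support of $\nu$ for large $n$, with $c_0>0$ independent of $n$. Jensen's inequality gives $\liminf n^{-2}\ln Z_n\ge-\mathcal I(\nu)$.

Such measures $\nu$ bring $\mathcal I(\nu)$ arbitrarily close to $\mathcal I(\mu)$. To see this, first condition $\mu$ on $\{H\ge\eta\}$ for a small $\eta>0$. Next average it over small rotations of the sphere; this produces a bounded density and, by convexity, does not increase $\mathcal E$. Finally condition on the complement of a small neighborhood of $\Sigma$. Each step increases $\mathcal I$ by an arbitrarily small amount.

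Hence $\liminf n^{-2}\ln Z_n\ge-\mathcal I(\mu)$. By \eqref{ub}, the probabilities $\mathbb P(\mu_n\in\mathcal C)$ are summable whenever $\mu\notin\mathcal C$. The Borel--Cantelli lemma gives $\mu_n\rightsquigarrow\mu$.

\smallskip\noindent{\it No oriented cycle.} By Lemma~\ref{pot}, $\varphi$ is continuous and $\varphi-\ln(1+|\zeta|^2)$ is bounded. The finitely many points of $\Sigma$ in $\C$ are removable, so $\varphi$ is subharmonic on $\C$. By the Riesz representation, $\mu'=\Delta\varphi/4\pi$ is a probability measure and
\[
-\ln H(\zeta)=2\int\ln[\zeta,\zeta']\,\mu'(d\zeta')+\mathrm{const}.
\]
It follows that $\mathcal I(\nu)-\mathcal I(\mu')=\mathcal E(\nu-\mu')\ge0$ for every $\nu$ of finite energy. Thus $\mu=\mu'$. \done

It remains to prove Theorem~\ref{long}. From now on $l_j=n_j-2n$. Let $x_1,\dots,x_m$ be $2\times2$ matrices, and put
\[
x=x_1\cdots x_m,\qquad z(x)=\frac{x_{11}x_{22}+x_{12}x_{21}}{\det x}.
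\]
Let $\sigma$ be the standard Gaussian law of $(x_1,\dots,x_m)$ multiplied by $\prod_j|\det x_j|^{2(n-1+l_j)}$, and let $w$ be its image under $z$. Write $L_k$ for the Legendre polynomial with $L_k(1)=1$. A different planar weight for these polynomials, supported on an ellipse, appears in Nagao {\it et al.}~\cite{NAKP}.

\begin{lemma}\label{leg}
The eigenvalues of $(I+\mathbf K)(I-\mathbf K)^{-1}$ have the law \eqref{law} with this weight $w$. The polynomials $p_k=\sqrt{(2k+1)/h_k}\,L_k$, $0\le k<n$, are orthonormal in $L^2(w)$, where
\[
h_k=\prod_{j=1}^m\Gamma(l_j+n+k+1)\,\Gamma(l_j+n-k).
\]
\end{lemma}

\pf Take the chain with arrows $j+1\to j$, $1\le j\le m$. Split each of the vertices $1$ and $m+1$ into two, and split the adjacent matrices into blocks accordingly. Let $\delta$ equal $1$ at the four end vertices and $2$ elsewhere. Then $d=n\delta+l$, where $l$ equals $l_j$ at the inner vertex $j$ and vanishes at the ends.

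For $V=(x_j)$ and $W=(y_j)$ in $R_\delta$, the map \eqref{D} is $(\phi_j)\mapsto(\phi_jx_j-y_j\phi_{j+1})$, with $\phi_1$ and $\phi_{m+1}$ diagonal. Put $y=y_1\cdots y_m$. Eliminating $\phi_2,\dots,\phi_m$ produces the factor $\det(x_2\cdots x_m)^2$ and the Schur complement
\[
(\phi_1,\phi_{m+1})\mapsto(\phi_1x-y\phi_{m+1})(x_2\cdots x_m)^{-1}.
\]
The factor cancels, and a $4\times4$ determinant gives
\[
c(V,W)=\pm(x_{11}x_{22}y_{12}y_{21}-x_{12}x_{21}y_{11}y_{22})=\pm\tfrac12\det x\,\det y\,\big(z(x)-z(y)\big).
\]
For $M\in R_l$, the maps $D_{V,M}$ and $D_{M,V}$ are block triangular, with determinants $\pm\prod_j(\det x_j)^{l_j}$ and $\pm\prod_j(\det x_j)^{l_{j+1}}$. So Lemma~\ref{schur}(b) applies to $(\delta,\dots,\delta,l)$, and the values of $z$ on the first $n$ blocks have the law \eqref{law}.

By the block inversion formula, $(I+\mathbf K)(I-\mathbf K)^{-1}=2(\mathbf P^{-1})_{11}\mathbf P_{11}-I$. An isomorphism of representations conjugates this matrix. For $V_1\oplus\cdots\oplus V_n\oplus M$ it is diagonal, with the values of $z$ on the diagonal. This proves the first claim.

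Let $\pi^k=(\det)^{-k}\mathrm{Sym}^{2k}$, written in an orthonormal weight basis indexed by $-k,\dots,k$. This representation of $GL(2,\C)$ is unitary and irreducible on $SU(2)$. The identity $\pi^k_{00}(x)=L_k(z(x))$ is classical on $SU(2)$ \cite[Chapter~III]{Vil}, and it extends by analyticity and homogeneity.

Let $x_j$ be standard Gaussian. By Schur's lemma, the matrix
\[
\E\big[|\det x_j|^{2(n-1+l_j)}\,\pi^k(x_j)\pi^k(x_j)^*\big]
\]
is scalar. Let $\xi_1$ be the squared length of the first row of $x_j$, and let $\xi_2=|\det x_j|^2/\xi_1$. These are independent Gamma$(2)$ and Gamma$(1)$ variables. The $(k,k)$ entry shows that the scalar is
\[
\E\big[\xi_1^{\,n-1+l_j+k}\,\xi_2^{\,n-1+l_j-k}\big]=\Gamma(l_j+n+k+1)\Gamma(l_j+n-k).
\]
Hence $\int\pi^k(x)\pi^k(x)^*d\sigma=h_kI$. The image of $\sigma$ under the product $x$ is invariant under left and right multiplication by $SU(2)$. Schur's orthogonality relations now give $\int L_k\overline{L_{k'}}\,dw=h_k/(2k+1)$ for $k=k'$, and $0$ otherwise. \done

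\noindent{\it Proof of Theorem~\ref{long}.} As in \cite{JQ}, we first reduce to expectations. For a real Borel function $\psi$ with $|\psi|\le1$, Lemma~\ref{leg} gives
\[
\E\exp\Big(t\sum_j\psi(\bz_j)\Big)=\det\big(I+B(t)\big),\qquad B(t)_{kk'}=\int(e^{t\psi}-1)\,p_k\overline{p_{k'}}\,dw .
\]
For complex $|t|\le1/4$ the operator norm of $B(t)$ is less than $1/2$. So the logarithm of the determinant is analytic there and bounded by $n\ln2$. By Cauchy's estimates, the second and fourth cumulants of $\sum_j\psi(\bz_j)$ are $O(n)$, uniformly in $\psi$. Its fourth central moment is thus $O(n^2)$. By the Borel--Cantelli lemma, it suffices to find the limit of the expected empirical distribution.

Before any rescaling, this expectation is $\int_0^1|p_{\lfloor ns\rfloor}|^2w\,ds$. By bounded convergence we may fix $s\in(0,1)$ and study the probability measure $|p_k|^2w$ with $k=\lfloor ns\rfloor$. We have the exact identity
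\begin{equation}\label{ratio}
\frac{h_k}{h_{k-1}}=\prod_{j=1}^m\frac{l_j+n+k}{l_j+n-k}
=\left(\frac{F_n\big(\frac{1+k/n}2\big)}{F_n\big(\frac{1-k/n}2\big)}\right)^{\gamma_n}.
\end{equation}
The convergence $F_n\to F$ is locally uniform on $(0,1)$. Hence $(h_{k+j}/h_{k+j-1})^{1/\gamma_n}\to\rho(s)>1$ for every fixed integer $j$.

\smallskip\noindent{\it Case 1: $\gamma_n=2$.} With $a_k=k/\sqrt{4k^2-1}$, the Legendre recurrence reads
\[
z\,p_k=a_{k+1}\sqrt{h_{k+1}/h_k}\;p_{k+1}+a_k\sqrt{h_{k-1}/h_k}\;p_{k-1}.
\]
The two coefficients tend to $\rho(s)/2$ and $1/(2\rho(s))$, and the same holds after any fixed shift of $k$. These limits are the coefficients of multiplication by
\[
Y=\tfrac12\big(\rho(s)e^{\ii\Theta}+\rho(s)^{-1}e^{-\ii\Theta}\big)
\]
in the basis $(e^{\ii j\Theta})_j$. For fixed $a,b\ge0$, iterating the recurrence gives
\[
\int z^a\bar z^b|p_k|^2dw=\int (z^ap_k)\overline{(z^bp_k)}\,dw\longrightarrow\E\,Y^a\overline Y^{\,b}.
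\]
Since $Y$ is bounded, $|p_k|^2w$ converges weakly to its law. This proves (a).

\smallskip\noindent{\it Case 2: $\gamma_n\to\infty$.} Up to a scalar, $x=u\,\mathrm{diag}(e^{t/2},e^{-t/2})\,v$ with $u,v\in SU(2)$ and $t\ge0$. By invariance, under $\sigma$ we may take $u$ and $v$ to be independent Haar matrices, independent of $t$. Let $\sigma_0$ be the image of $\sigma$ under $t$, and put $\chi_k(t)=\sum_{|j|\le k}e^{2jt}$. This is the trace of $\pi^k(x)\pi^k(x)^*$, so $\int\chi_k\,d\sigma_0=(2k+1)h_k$.

Multiply the joint measure of $(u,t,v)$ by $|p_k(z(x))|^2$. The result is a probability measure under which $z(x)$ has the law $|p_k|^2w$. We have
\[
(2k+1)\,L_k(z(x))=\sum_{|j|\le k}e^{jt}\psi_j(u,v),\qquad \psi_j=(2k+1)\,\pi^k_{0j}(u)\pi^k_{j0}(v),
\]
and the $\psi_j$ are orthonormal on $SU(2)^2$. So $t$ has the law $\chi_k\sigma_0/((2k+1)h_k)$. Given $t$, the pair $(u,v)$ has density $|\sum_je^{jt}\psi_j|^2/\chi_k(t)$.

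The inequalities $e^{2t}\chi_k\le\chi_{k+1}$ and $e^{-2t}\chi_k\le3\chi_{k-1}$ give
\[
\E e^{2t}\le3h_{k+1}/h_k,\qquad \E e^{-2t}\le3h_{k-1}/h_k .
\]
By Markov's inequality and \eqref{ratio}, $2t/\gamma_n\to\ln\rho(s)>0$ in probability. In particular, $t\to\infty$ in probability.

Since $e^{2kt}/\chi_k(t)\ge1-e^{-2t}$, the conditional density of $(u,v)$ is within $3e^{-t}$ of $|\psi_k|^2$ in $L^1$. The density $|\psi_k|^2$ is proportional to $|u_{11}u_{21}v_{11}v_{12}|^{2k}$. Under it, $|u_{11}|^2$ and $|v_{11}|^2$ are Beta$(k+1,k+1)$ variables. Thus $u_{11}u_{21}v_{11}v_{12}$ has modulus tending to $1/4$ in probability, and its argument is uniform. Finally,
\[
z(x)=2e^t\,u_{11}u_{21}v_{11}v_{12}+O(1),
\]
with an absolute constant in the error term. Hence $|z|^{2/\gamma_n}\to\rho(s)$ in probability, and $\arg z$ is asymptotically uniform. This proves (b). \done

\end{document}
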